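# Testing against multistage and generalized Mallows models with unknown central ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the sample complexity of two testing problems for rankings of $m$ items. In both, the alternative is a Fligner–Verducci model with unknown central ranking, at total variation distance at least $\varepsilon$ from the null. Our bounds match up to constant factors when $m$ is large and $\varepsilon$ is below an absolute constant.

First, every known distribution can be tested against all multistage ranking models with $O(m^{3/2}\sqrt{\log m}/\varepsilon^2)$ samples, and this is necessary already for the uniform null. Second, testing uniformity against the generalized Mallows model, with one spread parameter per stage, takes $\Theta(m^{5/6}(\log m)^{1/3}/\varepsilon^2)$ samples. With a known central ranking, $O(m/\varepsilon^2)$ and $O(\sqrt m/\varepsilon^2)$ samples suffice, respectively.

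The optimal tests use exhaustive search. For the second problem we also give a linear-time test with $O(m/\varepsilon^2)$ samples, and we prove a matching barrier for statistics of bounded degree.

## 1 Introduction

An identity test decides whether observed rankings come from a given distribution. There are $m!$ rankings, so a useful test must restrict the alternatives. Busa-Fekete, Fotakis, Szörényi and Zampetakis [6] took the alternatives to be Mallows models [18], which have a central ranking and one spread parameter $\phi$. When the central ranking is unknown, they first recover it from $O(\log m/(1-\phi))$ samples. They proposed testing for the generalized Mallows model of Fligner and Verducci [13] as the next problem.

In that model a ranking is built from the top down, and each stage has its own spread parameter. In the multistage model [14], each stage has an arbitrary error distribution. These families describe deviations that a single parameter cannot express, such as a bias that acts only at certain positions. Such a deviation can be spread thinly over many stages, so a test cannot rely on recovering the central ranking first.

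We determine what the unknown central ranking costs. For large $m$ and $\varepsilon$ below an absolute constant, we prove the following.

- Any known distribution can be tested against all multistage models with $O(m^{3/2}\sqrt{\log m}/\varepsilon^2)$ samples. Nothing is assumed about the null or the stage distributions. The bound is tight for the uniform null, including the logarithm (Theorems 5.1 and 5.2).
- Testing uniformity against generalized Mallows models takes $\Theta(m^{5/6}(\log m)^{1/3}/\varepsilon^2)$ samples (Theorems 6.1 and 6.2). Thus the usual rate, the square root of the number of real parameters, fails for this model.
- For the latter problem, a linear-time test works with $O(m/\varepsilon^2)$ samples. Statistics of degree $D$ in the samples need $\Omega(m/(\varepsilon^2\sqrt D))$ samples (Theorem 6.3). This is evidence of a gap between statistical and computational efficiency.

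Section 2 reviews earlier work and Section 3 defines the models. Section 4 gives the testing setup and the tool behind both lower bounds. Sections 5 and 6 treat the two families, and Section 7 lists open questions. The proofs are in the appendices.

## 2 Related work

The closest works are [6], discussed above, and [7], which tests uniformity against single-parameter Mallows alternatives. Estimation of generalized Mallows models is studied in [5, 20]. Liu and Moitra [17] characterize the distance between Mallows models with a common spread and different centers. We know of no earlier tight testing bounds for the two Fligner–Verducci families with unknown center.

For unrestricted distributions on $N$ points, identity testing at constant confidence takes $\Theta(\sqrt N/\varepsilon^2)$ samples [19, 11], and the optimal dependence on the confidence is given in [11]. With a known center, our models are product distributions, for which identity testing is well understood [8, 9, 2]. Those results assume a product null, so they cannot simply be applied to each candidate center. A null that is a product distribution for one center is usually not one for another.

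Several ingredients come from elsewhere. Algorithm 1 is a split likelihood ratio test in the sense of [21], with a fitted model that is shrunk strongly towards the null. Algorithm 2 combines a sum test with a scan test. This combination is familiar from sparse principal component detection [1], especially the biased version in [4], where computational gaps also occur. The scan uses a self-normalization similar to [10]. The lower bounds use the second moment method [15], and our notion of degree is the samplewise degree of [3]. The main additional difficulty in the lower bounds is that each choice changes the set of items available at all later stages.

## 3 Preliminaries and Notation

A ranking $\sigma\in S_m$ lists the items as $\sigma(1),\dots,\sigma(m)$, best first. The set remaining at stage $j$ is $R_j=\{\sigma(j),\dots,\sigma(m)\}$, and its size is $k_j=m-j+1$. For $a\in R$, let $r_\pi(a,R)$ be the number of items of $R$ that precede $a$ in $\pi$. Define
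$$V_j^\pi(\sigma)=r_\pi(\sigma(j),R_j)\in\{0,\dots,k_j-1\}.$$
For each $\pi$, the map $\sigma\mapsto(V_j^\pi(\sigma))_{j\le m}$ is a bijection onto the product of these alphabets.

**Multistage model.** A distribution $Q$ is a multistage model with central ranking $\pi$ if $V_1^\pi,\dots,V_m^\pi$ are independent under $Q$. Their laws $q_j$ are arbitrary. We write $\mathcal R_{\rm MS}$ for the union of these models over all $\pi$.

**Generalized Mallows model.** The subfamily $\mathcal R_{\rm GM}$ has $q_j(v)\propto\phi_j^v$ with $\phi_j\in[0,1]$. Equal parameters give the Mallows model. If all parameters equal $1$, we get the uniform distribution $U$.

**Repeated insertion model.** Here the independent coordinates are the positions of $\pi(j)$ among $\pi(1),\dots,\pi(j)$ in the sampled ranking [12]. This family contains the variant of the generalized Mallows model that attaches the parameters to items instead of stages. Section 6 concerns only the stagewise model $\mathcal R_{\rm GM}$.

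**Conventions.** We write $\mathrm{d_{TV}}$ for total variation distance and $|\cdot|$ for the Euclidean norm. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line. The constant $m_0$ is sufficiently large and the constant $\varepsilon_0>0$ is sufficiently small.

## 4 Testing ranking distributions

Let $P$ be a known distribution and $\mathcal R$ a family of alternatives. A test must accept $P$ with probability at least $2/3$. It must reject each $Q\in\mathcal R$ with $\mathrm{d_{TV}}(P,Q)\ge\varepsilon$ with probability at least $2/3$. Let $n^*(P,\mathcal R,\varepsilon)$ be the least number of independent samples for which such a test exists. Repetition reduces the error to $\delta$ at the cost of a factor $O(\log(1/\delta))$.

For the lower bounds, set $G(Q,Q')=\mathbb E_U[(Q/U)(Q'/U)]$. If $Q,Q'$ are independent draws from a prior on the alternatives, then
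$$\chi^2\big(\mathbb E\,Q^{\otimes n}\,\|\,U^{\otimes n}\big)=\mathbb E\,G(Q,Q')^n-1. \tag{1}$$
Hence no test with $n$ samples exists when $\mathbb E\,G^n\le1.1$. The next proposition factorizes $G$ over the stages, even when the two centers differ.

**Proposition 4.1.** *Let $Q,Q'$ be multistage models with centers $\pi,\pi'$ and stage laws $(1+h_j)/k_j$ and $(1+h'_j)/k_j$. Suppose that $K=\sum_j\|h_j\|_\infty^2$ and $\sum_j\|h'_j\|_\infty^2$ are at most $1/4$. Let $L_j,L'_j$ be the likelihood ratios of the first $j$ choices with respect to $U$. Let $\nu_j$ be the probability measure proportional to $L_{j-1}L'_{j-1}U$, and put*
$$\rho_j(R)=\frac1{k_j}\sum_{a\in R}h_j(r_\pi(a,R))\,h'_j(r_{\pi'}(a,R)).$$
*Then the following hold.*

1. $G(Q,Q')=\prod_j\big(1+\mathbb E_{\nu_j}\rho_j(R_j)\big)$.
2. *For every $p\ge1$ we have $\mathbb E_U(\nu_j/U)^p\le C_p$, where $C_p$ depends only on $p$.*
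3. *If $k_j^{-1}\sum_vh_j(v)^2\ge c\|h_j\|_\infty^2$ for all $j$, then $\mathrm{d_{TV}}(U,Q)\ge c'\sqrt K$, where $c'>0$ depends only on $c$.*

See Appendix A for the proof.

## 5 Identity testing against multistage models

### 5.1 A test for an arbitrary null

Let $\Pi\subseteq S_m$ be a set of candidate centers. Write $p_j^\pi(v\mid\sigma)$ for the probability under $P$ that $V_j^\pi=v$, given that the earlier coordinates agree with those of $\sigma$. Define it arbitrarily when the conditioning event has probability zero.

**Algorithm 1.** Identity test against multistage models

1. **Input:** $P$, $\Pi$ and samples $\sigma_1,\dots,\sigma_n,\sigma'_1,\dots,\sigma'_n$.
2. Set $\Lambda=\log(10|\Pi|)$ and $\alpha=\sqrt\Lambda/(400m)$. Reject if some $P(\sigma'_i)=0$.
3. For each $\pi\in\Pi$, let $\hat q_j^\pi$ be the empirical law of $V_j^\pi$ in $\sigma_1,\dots,\sigma_n$. Compute
$$E_\pi=\prod_{i=1}^n\prod_{j=1}^m\left(1-\alpha+\alpha\,\frac{\hat q_j^\pi(V_j^\pi(\sigma'_i))}{p_j^\pi(V_j^\pi(\sigma'_i)\mid\sigma'_i)}\right).$$
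4. Reject if $\max_\pi E_\pi\ge e^\Lambda$. Otherwise accept.

**Theorem 5.1.** *Let $m\ge2$ and $0<\varepsilon\le1$, and let $P$ be any distribution on $S_m$. If $n\ge Cm\sqrt{\log(10|\Pi|)}/\varepsilon^2$, then Algorithm 1 tests $P$ against all multistage models with center in $\Pi$. In particular,*
$$n^*(P,\mathcal R_{\rm MS},\varepsilon)\le C\,\frac{m^{3/2}\sqrt{\log m}}{\varepsilon^2}.$$
*The same bounds hold for repeated insertion alternatives, using their coordinates in place of $V^\pi$.*

The proof is in Appendix B. At this sample size the fitted model can be far from the truth. Moving a fraction $\alpha$ of the way towards it nevertheless gains order $\alpha\varepsilon^2$ in log-likelihood per sample, while the estimation noise costs only order $\alpha^2m^2/n$.

### 5.2 A matching lower bound

For a known center, Theorem 5.1 gives $O(m/\varepsilon^2)$. The factor $\sqrt{m\log m}$ paid for the search over centers cannot be reduced.

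**Theorem 5.2.** *For $m\ge m_0$ and $0<\varepsilon\le\varepsilon_0$,*
$$n^*(U,\mathcal R_{\rm MS},\varepsilon)\ge c\,\frac{m^{3/2}\sqrt{\log m}}{\varepsilon^2}.$$

Since $U\in\mathcal R_{\rm MS}$, the two theorems also determine the worst-case complexity of identity testing within $\mathcal R_{\rm MS}$. The proof, in Appendix C, uses rapidly oscillating stage laws. For two random centers, the randomness of the preceding choices averages out the correlation between such oscillations.

## 6 Uniformity testing against generalized Mallows models

### 6.1 A sample-optimal test

Associate with a ranking $\sigma$ the vectors $X_j(\sigma)\in\mathbb R^m$ given by
$$X_j(\sigma)_a=\sqrt m\,\Big(\mathbb 1\{\sigma(j)=a\}-\frac{\mathbb 1\{a\in R_j\}}{k_j}\Big).$$
For stage weights $y\in\mathbb R^m$, put $Y_y=\sum_jy_jX_j$. Let $S_y$ and $S'_y$ be the sums of $Y_y$ over the two halves of the sample. Set
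$$s=\lceil m^{2/3}(\log m)^{-1/3}\rceil,\qquad \Gamma=2s\log(m+1)+5,\qquad\lambda=\frac{\sqrt{\Gamma/m}}n .$$
Let $\mathcal Y$ be the set of nonnegative $y\in(\mathbb Z/m)^m$ with $|y|\le1$ and at most $s$ nonzero entries. Here $\mathbb Z/m$ means the integer multiples of $1/m$. Let $u_J$ have its first $J$ entries equal to $1/\sqrt m$ and its other entries zero.

**Algorithm 2.** Uniformity test against generalized Mallows models

1. **Input:** samples $\sigma_1,\dots,\sigma_n,\sigma'_1,\dots,\sigma'_n$.
2. For each $j$, test whether the item in position $j$ is uniform, at distance $1/50$ and with error $1/(100m)$. Reject if any of these tests rejects.
3. Reject if $\max_J\langle S_{u_J},S'_{u_J}\rangle>10n\sqrt m$.
4. For each $y\in\mathcal Y$, put $\xi_i=\langle S_y,Y_y(\sigma'_i)\rangle$. Reject if for some $y$
$$W_y:=\lambda\sum_i\xi_i-\lambda^2\Big(\sum_i\xi_i^2+n|S_y|^2\Big)\ge\Gamma.$$
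5. Otherwise accept.

Line 2 uses the standard result that uniformity on $m$ points can be tested at constant distance and error $\delta$ with $O(\sqrt m\log(1/\delta))$ samples, in linear time [19, 11].

**Theorem 6.1.** *For $m\ge m_0$ and $0<\varepsilon\le1$, Algorithm 2 tests $U$ against $\mathcal R_{\rm GM}$ whenever $n\ge Cm^{5/6}(\log m)^{1/3}/\varepsilon^2$.*

The proof is in Appendix D. If $s$ stages carry most of the deviation, Line 4 detects it with order $\sqrt{ms\log m}/\varepsilon^2$ samples. Otherwise Line 3 detects it with order $m^{3/2}/(s\varepsilon^2)$ samples. Our choice of $s$ balances the two.

### 6.2 A matching lower bound

**Theorem 6.2.** *For $m\ge m_0$ and $0<\varepsilon\le\varepsilon_0$,*
$$n^*(U,\mathcal R_{\rm GM},\varepsilon)\ge c\,\frac{m^{5/6}(\log m)^{1/3}}{\varepsilon^2}.$$

The prior hides both the center and a set of $s$ biased stages; see Appendix E.

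**Remark 1 (Known center).** If the center is known, $O(\sqrt m/\varepsilon^2)$ samples suffice, as shown at the end of Appendix D. The unknown center therefore costs a polynomial factor here too.

### 6.3 A scalable test and a low-degree barrier

Let $S_j,S'_j$ be the sums of $X_j$ over the two halves of the sample. They can be computed in time $O(nm+m^2)$ from the number of times each item appears in each position.

**Algorithm 3.** Scalable uniformity test

1. Run Line 2 of Algorithm 2.
2. Reject if $\max_J\sum_{j\le J}\langle S_j,S'_j\rangle>10nm$. Otherwise accept.

A statistic has *degree at most $D$* if it is a sum of functions, each depending on at most $D$ of the sampled rankings. Each sum in Line 2 above has degree two.

**Theorem 6.3.**

1. *For $m\ge2$ and $0<\varepsilon\le1$, Algorithm 3 tests $U$ against $\mathcal R_{\rm GM}$ whenever $n\ge Cm/\varepsilon^2$. Its running time is linear in the size of its input.*
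2. *Let $m\ge m_0$ and $0<\varepsilon\le\varepsilon_0$. There is a prior on $\{Q\in\mathcal R_{\rm GM}:\mathrm{d_{TV}}(U,Q)\ge\varepsilon\}$ with the following property. For $D\ge1$ and $n\le cm/(\varepsilon^2\sqrt D)$, every statistic $F$ of $n$ samples with degree at most $D$ satisfies*
$$|\mathbb E_{\rm prior}\mathbb E_QF-\mathbb E_UF|\le\tfrac1{10}\sqrt{\mathrm{Var}_UF}.$$

Part 1 is proved in Appendix D and part 2 in Appendix E. Part 2 restricts a class of statistics. It is not a lower bound for all polynomial-time tests.

## 7 Conclusion and Future Work

In both problems, not knowing the central ranking changes the exponent of $m$ in the sample complexity. We found the resulting rates up to constants, for identity testing against multistage models and for uniformity testing against generalized Mallows models.

Three questions remain open. First, our tight upper bound for $\mathcal R_{\rm GM}$ is for the uniform null, and we do not know whether some other generalized Mallows null is harder. Second, for repeated insertion models, including the variant with one spread parameter per item, we prove only an upper bound. Third, it would be valuable to support Theorem 6.3 by a reduction from planted clique, and to determine what polynomial-time tests can achieve against $\mathcal R_{\rm MS}$.

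## References

[1] Q. Berthet and P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. *COLT*, 2013.

[2] A. Bhattacharyya, S. Gayen, S. Kandasamy, and N. V. Vinodchandran. Testing product distributions: A closer look. *ALT*, 2021.

[3] M. Brennan, G. Bresler, S. B. Hopkins, J. Li, and T. Schramm. Statistical query algorithms and low-degree tests are almost equivalent. *COLT*, 2021.

[4] M. Brennan, G. Bresler, and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*, 2018.

[5] R. Busa-Fekete, D. Fotakis, B. Szörényi, and M. Zampetakis. Optimal learning of Mallows block model. *COLT*, 2019.

[6] R. Busa-Fekete, D. Fotakis, B. Szörényi, and M. Zampetakis. Identity testing for Mallows model. *NeurIPS*, 2021.

[7] R. Busa-Fekete, D. Fotakis, and M. Zampetakis. Private and non-private uniformity testing for ranking data. *NeurIPS*, 2021.

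[8] C. L. Canonne, I. Diakonikolas, D. M. Kane, and A. Stewart. Testing Bayesian networks. *COLT*, 2017.

[9] C. Daskalakis and Q. Pan. Square Hellinger subadditivity for Bayesian networks and its applications to identity testing. *COLT*, 2017.

[10] B. Delyon. Exponential inequalities for sums of weakly dependent variables. *Electronic Journal of Probability*, 14, 2009.

[11] I. Diakonikolas, T. Gouleakis, J. Peebles, and E. Price. Sample-optimal identity testing with high probability. *ICALP*, 2018.

[12] J.-P. Doignon, A. Pekeč, and M. Regenwetter. The repeated insertion model for rankings: Missing link between two subset choice models. *Psychometrika*, 69, 2004.

[13] M. A. Fligner and J. S. Verducci. Distance based ranking models. *Journal of the Royal Statistical Society, Series B*, 48, 1986.

[14] M. A. Fligner and J. S. Verducci. Multistage ranking models. *Journal of the American Statistical Association*, 83, 1988.

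[15] Y. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[16] T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. *APPROX-RANDOM*, 2009.

[17] A. Liu and A. Moitra. Robust voting rules from algorithmic robust statistics. *SODA*, 2023.

[18] C. L. Mallows. Non-null ranking models. I. *Biometrika*, 44, 1957.

[19] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 54, 2008.

[20] W. Tang. Mallows ranking models: Maximum likelihood estimate and regeneration. *ICML*, 2019.

[21] L. Wasserman, A. Ramdas, and S. Balakrishnan. Universal inference. *Proceedings of the National Academy of Sciences*, 117, 2020.

## A Proof of Proposition 4.1

Under $U$, given the earlier choices, $\sigma(j)$ is uniform on $R_j$. The functions $h_j,h'_j$ have mean zero. Hence $G_j:=\mathbb E_UL_jL'_j$ satisfies
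$$G_j=\mathbb E_U\big[L_{j-1}L'_{j-1}(1+\rho_j(R_j))\big]=G_{j-1}\big(1+\mathbb E_{\nu_j}\rho_j(R_j)\big).$$
This proves part 1.

By Cauchy–Schwarz, $\sum_j\|\rho_j\|_\infty\le1/4$, so $G_j\ge3/4$. Under $U$ the variables $h_j(V_j^\pi)$ are independent and centered. Hoeffding's lemma gives $\mathbb E_UL_j^{2p}\le e^{2p^2K}$, and the analogous bound holds for $L'_j$. Part 2 follows by Cauchy–Schwarz.

Under the hypothesis of part 3, $\|L_m-1\|_2^2\ge cK$. Burkholder's inequality gives
$$\|L_m-1\|_4^2\le C\sum_j\|L_{j-1}h_j(V_j^\pi)\|_4^2\le CK.$$
Part 3 now follows from $\|Z\|_1\ge\|Z\|_2^3/\|Z\|_4^2$. ∎

## B Proof of Theorem 5.1

Note that $\Lambda\le m^2$, so $\alpha\le1/400$.

**The null.** Under $P$, each factor of $E_\pi$ has expectation at most one, given the first half of the sample and all previously revealed coordinates. Thus $\mathbb E_PE_\pi\le1$. By Markov's inequality and a union bound, the test rejects with probability at most $1/10$.

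**The signal.** Let $Q$ have center $\pi\in\Pi$ and satisfy $\mathrm{d_{TV}}(P,Q)\ge\varepsilon$. We drop the superscript $\pi$, and all expectations are now under $Q$. Put
$$t_j(v,\sigma)=\min\Big\{4,\frac{q_j(v)}{p_j(v\mid\sigma)}\Big\},\qquad a_j(\sigma)=\sum_vq_j(v)\big(t_j(v,\sigma)-1\big),\qquad\mu=\sum_j\mathbb E\,a_j,$$
with $t_j=4$ when the denominator vanishes.

Suppressing arguments, $a_j=\sum_v[q(t-1)-q+p]$. The bracket equals $(q-p)^2/p$ if $q\le4p$ and $p>0$, and it equals $2q+p$ otherwise. Comparing term by term,
$$\sum_v(\sqrt q-\sqrt p)^2\le a_j,\qquad\sum_vq(t-1)^2\le5a_j. \tag{2}$$

We claim that $\mu\ge\varepsilon^2/4$. This is a form of Hellinger subadditivity (compare [16]), and we give a direct proof. Let $Z_0=1$ and
$$Z_j=\min\Big\{1,\;Z_{j-1}\sqrt{p_j(V_j\mid\sigma)/q_j(V_j)}\Big\}.$$
Given the past, with $Z_{j-1}=z$, the expectation of $(1-Z_j)^2$ is at most
$$1-2z\sum_v\sqrt{pq}+z^2\le(1-z)^2+a_j.$$
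So $\mathbb E(1-Z_m)^2\le\mu$. Since $Z_m^2\le P/Q$,
$$\varepsilon\le\mathbb E(1-P/Q)_+\le2\,\mathbb E(1-Z_m)\le2\sqrt\mu .$$

**The power.** Write $v_{ij}=V_j(\sigma'_i)$ and $t_{ij}=t_j(v_{ij},\sigma'_i)$, and set
$$w_{ij}=t_{ij}\,\frac{\hat q_j(v_{ij})}{q_j(v_{ij})}-1,\qquad A=\sum_{i,j}w_{ij},\qquad B=\sum_{i,j}w_{ij}^2 .$$
Unless Line 2 has already rejected, the $(i,j)$ factor of $E_\pi$ is at least $1+\alpha w_{ij}$. As $\alpha w_{ij}\ge-1/2$, we get $\log E_\pi\ge\alpha A-\alpha^2B$.

The estimate $\hat q_j(v)$ is unbiased and has variance at most $q_j(v)/n$. Together with (2), this gives
$$\mathbb EA=n\mu,\qquad\mathbb EB\le5n\mu+16m^2.$$

To bound the variance of $A$, put $d_j(v)=\sum_it_{ij}\mathbb 1\{v_{ij}=v\}$. Then $A=A_1+A_2$, where
$$A_1=\sum_{i,j}(t_{ij}-1),\qquad A_2=\sum_j\sum_{v:\,q_j(v)>0}d_j(v)\Big(\frac{\hat q_j(v)}{q_j(v)}-1\Big).$$
Cauchy–Schwarz over $j$ and (2) give $\mathrm{Var}A_1\le5nm\mu$.

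Given the second half of the sample, $A_2$ is centered. The coordinates are independent under $Q$, so its conditional variance is
$$\frac1n\sum_j\mathrm{Var}_{v\sim q_j}\frac{d_j(v)}{q_j(v)}\le\frac1n\sum_{j,v}\frac{(d_j(v)-nq_j(v))^2}{q_j(v)}.$$
Also $V_j$ is independent of the earlier coordinates, so
$$\mathbb E(d_j(v)-nq_j(v))^2\le n^2q_j(v)^2\,\mathbb E(t_j(v,\sigma)-1)^2+16nq_j(v).$$
Hence $\mathrm{Var}A_2\le5n\mu+16m^2$. Since $A_1$ and $A_2$ are uncorrelated, $\mathrm{Var}A\le10nm\mu+16m^2$.

By assumption, $n\mu\ge Cm\sqrt\Lambda/4$ with $C$ large. Chebyshev's and Markov's inequalities show that, with probability at least $4/5$, both $A\ge n\mu/2$ and $B\le50n\mu+160m^2$. On this event,
$$\log E_\pi\ge\tfrac38\alpha n\mu-160\alpha^2m^2=\tfrac38\alpha n\mu-\Lambda/1000\ge\Lambda.$$

We used only that the coordinates determine the ranking, have alphabets of size at most $m$, and are independent under $Q$. The proof therefore covers repeated insertion models as well. ∎

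## C Proof of Theorem 5.2

### C.1 The prior

Choose $\pi$ uniformly. Call stage $j$ active if $m/4\le k_j\le m/2$, and set $h_j=0$ at the other stages. At an active stage, split the integers in $[k_j/3,2k_j/3]$ into consecutive pairs $(v,v+1)$, leaving out at most one integer. For each pair draw an independent uniform sign $z_{jv}$, and set
$$h_j(v)=\beta z_{jv},\qquad h_j(v+1)=-\beta z_{jv},\qquad\beta=C_0\varepsilon/\sqrt m .$$
Elsewhere $h_j$ vanishes. By Proposition 4.1(3), every resulting model is $\varepsilon$-far from $U$, if $C_0$ is a large constant and $\varepsilon_0$ is then chosen small.

Take two independent models from this prior. At an active stage $j$, define
$$M_a(v,v')=\nu_j\big(a\in R_j,\ r_\pi(a,R_j)=v,\ r_{\pi'}(a,R_j)=v'\big),\qquad M=\sum_aM_a.$$
The matrix $M$ is doubly stochastic. We have $\mathbb E_{\nu_j}\rho_j=\beta^2z_j^{\top}A_jz'_j/k_j$, where $A_j$ is indexed by the left endpoints of the pairs and
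$$A_j(v,v')=M(v,v')-M(v+1,v')-M(v,v'+1)+M(v+1,v'+1).$$
The matrix $A_j$ depends only on $\pi,\pi'$ and the signs at earlier stages. Its operator norm is at most $2$.

### C.2 Bad items

Represent each item by the point of $[m]^2$ given by its positions in $\pi$ and $\pi'$. An item $a$ divides the other items into four quadrants: (1) before $a$ in both orders, (2) before $a$ only in $\pi$, (3) before $a$ only in $\pi'$, and (4) after $a$ in both. Cut $[m]^2$ into grid boxes of side $\lceil m^{0.51}\rceil$.

An item is *central* if both its positions lie in $[m/4,3m/4]$. A central item is *good* if each of its quadrants has at least $m^{0.9}$ items and its box has at most $m^{0.03}$ items. The other central items are *bad*. Let $T=T(\pi,\pi')$ be their number.

**Lemma C.1.** *There is $c_1>0$ such that $\mathbb E\,m^{c_1T}\to1$ as $m\to\infty$.*

*Proof.* Let $T_1$ count the central items with a small quadrant, and let $T_2$ count the items in overfull boxes. Then $T\le T_1+T_2$.

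Given its two positions, a central item has hypergeometric quadrant sizes with means of order $m$. Thus $\Pr(T_1\ge1)\le e^{-cm}$.

Next fix one of the four quadrant types. As the $\pi$-position $r$ varies, the sizes of that quadrant form an inversion table. They are therefore independent, and each is uniform on $\{0,\dots,r-1\}$ or on $\{0,\dots,m-r\}$. For $r\in[m/4,3m/4]$, each is below $m^{0.9}$ with probability at most $Cm^{-0.1}$. For $t\ge m^{0.95}$ it follows that
$$\Pr(T_1\ge t)\le4(Cm^{0.9}/t)^{t/4}\le m^{-0.01t}.$$

If $T_2=t>0$, then $t$ points lie in at most $b=\lfloor tm^{-0.03}\rfloor$ boxes. There are at most $m^b$ ways to choose these boxes, and they contain at most $4bm^{1.02}$ cells. Any $t$ given cells are all occupied with probability at most $(m-t)!/m!\le(e/m)^t$. Hence
$$\Pr(T_2=t)\le m^b(4e^2m^{-0.01})^t\le m^{-0.005t}.$$

For small $c_1$, these bounds give $\mathbb E\,m^{2c_1T_i}\to1$ for $i=1,2$. Apply Cauchy–Schwarz. ∎

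### C.3 The overlap at one stage

**Lemma C.2.** *For all $\pi,\pi'$, all values of the earlier signs and every active $j$,*
$$\|A_j\|_F^2\le C(m^{-0.06}+T).$$

*Proof.* Call a quantity *negligible* if it is $O(m^{-p})$ for every fixed $p$, uniformly in the other parameters. Proposition 4.1(2) and Markov's inequality show that every event $\mathcal E$ satisfies
$$\nu_j(\mathcal E)\le m^{0.01}U(\mathcal E)+\text{negligible}. \tag{3}$$

We use three standard facts about a hypergeometric law with mass function $f$, mean $u$ and large variance $w^2$:

- $\max f\le C/w$.
- A deviation of at least $t\le w^2$ from $u$ has probability at most $2e^{-ct^2/w^2}$.
- $f(x+1)/f(x)=1+O((|x-u|+1)/w^2)$ for $|x-u|\le w^2/4$.

The first two hold because the law is that of a sum of independent Bernoulli variables. The third follows from the explicit ratio of binomial coefficients.

*Items that are not central.* Under $U$, the set $R_j$ is a uniform subset of size $k_j$. If an item is not central, the probability that it belongs to $R_j$ with both ranks in $[k_j/3,2k_j/3]$ is negligible. By (3), these items contribute negligibly to $A_j$.

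*Bad items.* The sum of $M_a$ over bad items has entries in $[0,1]$ and total mass at most $T$. Its contribution to $A_j$ therefore has squared Frobenius norm at most $4T$.

*Size of the good part.* Let $a$ be good. Under $U$, condition on $a\in R_j$, and let $N_1,\dots,N_4$ count the items of $R_j$ in its four quadrants. The two ranks of $a$ are $N_1+N_2$ and $N_1+N_3$.

The second rank is hypergeometric with variance at least $cm$. Given $(N_1,N_3)$, the count $N_2$ is hypergeometric, with variance at least $cm^{0.9}$ outside an event of negligible probability. So each pair of ranks has probability at most $Cm^{-0.9}$.

Moreover, the probability of the pair $(v,v')$ is negligible unless the point of $a$ is within $m^{0.51}$ of $(vm/k_j,v'm/k_j)$ in both coordinates. That square meets at most nine boxes, so it contains at most $9m^{0.03}$ good items. By (3), the matrix $M_{\rm g}=\sum_{a\text{ good}}M_a$ has entries at most $Cm^{-0.86}$. Its total mass is at most $m$, and therefore
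$$\|M_{\rm g}\|_F^2\le Cm^{0.14}. \tag{4}$$

*Smoothness of the good part.* Let $a$ be good and put $\ell=\lceil m^{0.35}\rceil$. Condition on all choices before stage $j-\ell$. By (3), outside an event of negligible $\nu_j$-probability, every quadrant of $a$ has at least $m^{0.9}/8$ items in $R_{j-\ell}$. Under $\nu_j$, the conditional law of the next $\ell$ choices is pointwise within a factor
$$1+O(\ell\beta)=1+O(m^{-0.15})$$
of uniform sampling without replacement.

Under uniform sampling, condition on $a$ surviving these $\ell$ choices. Let $D_1,\dots,D_4$ count the items removed from its quadrants. Fixing $(D_1,D_3)$ fixes the second rank of $a$, and the first rank is then a constant minus $D_2$.

The conditional law $f$ of $D_2$ is hypergeometric. Outside an event of negligible probability, its variance satisfies $w^2\ge c\ell m^{-0.1}\ge cm^{0.25}$. Apply the ratio bound when $|x-u|\le m^{-0.1}w^2$, and the tail bound otherwise. This gives
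$$|f(x+1)-f(x)|\le Cm^{-0.1}f(x)+\text{negligible}.$$
Average over $(D_1,D_3)$, restore the factor $1+O(m^{-0.15})$, and average over the earlier choices. We obtain
$$|M_a(v+1,v')-M_a(v,v')|\le Cm^{-0.1}\big(M_a(v,v')+M_a(v+1,v')\big)+\text{negligible}.$$
Sum this over good $a$ and use (4). The good part of $A_j$ has squared Frobenius norm at most $Cm^{-0.2}m^{0.14}=Cm^{-0.06}$. Adding the three contributions proves the lemma. ∎

### C.4 The second moment

Let $z,z'$ be independent vectors of uniform signs. If $\gamma\|A\|_{\rm op}\le1/2$, comparison with Gaussian vectors gives
$$\mathbb E\,e^{\gamma z^\top Az'}\le\det(I-\gamma^2A^\top A)^{-1/2}\le e^{\gamma^2\|A\|_F^2}.$$

Let $n\le c_2m^{3/2}\sqrt{\log m}/\varepsilon^2$. Then $\gamma_j=n\beta^2/k_j=o(1)$ at the active stages. By Proposition 4.1(1),
$$G^n\le\prod_{j\text{ active}}\exp(\gamma_jz_j^\top A_jz'_j).$$
Integrate out the signs from the last stage to the first. The bound in Lemma C.2 is uniform in the earlier signs, so
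$$\mathbb E[G^n\mid\pi,\pi']\le\exp\Big(\frac{Cn^2\beta^4}m(m^{-0.06}+T)\Big)\le\exp\big(Cc_2^2(m^{-0.06}+T)\log m\big).$$
For small $c_2$, Lemma C.1 gives $\mathbb E\,G^n\le1+o(1)$. The theorem follows from (1). ∎

## D Proofs of Theorems 6.1 and 6.3(1)

### D.1 The null

Under $U$, the vectors $X_j$ are martingale differences. For any $g_1,\dots,g_m\in\mathbb R^m$,
$$\mathbb E_U\Big(\sum_j\langle g_j,X_j\rangle\Big)^2\le m\sum_j\mathbb E_U\,g_j(\sigma(j))^2=\sum_j|g_j|^2. \tag{5}$$

The two halves of the sample are independent. Hence $\langle S_{u_J},S'_{u_J}\rangle$ and $\sum_{j\le J}\langle S_j,S'_j\rangle$ are martingales in $J$. By (5), their final variances are at most $n^2m$ and $n^2m^2$. By Doob's inequality, each exceeds its threshold with probability at most $1/100$.

For the scan, use the inequality $e^{x-x^2}\le1+x+x^2$, which holds for all real $x$. Given the first half, $\xi_i$ is centered and has variance at most $|S_y|^2$. Thus $\mathbb E_Ue^{W_y}\le1$. Since $|\mathcal Y|\le(m+1)^{2s}$, the scan rejects with probability at most $e^{-5}$.

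The position tests reject with total probability at most $1/100$. Both algorithms therefore accept $U$ with probability at least $0.97$.

### D.2 The signal

Let $Q\in\mathcal R_{\rm GM}$ have center $\pi$ and be $\varepsilon$-far from $U$. Put $\beta_j=(k_j-1)\log(1/\phi_j)$ for $j<m$, and $\beta_m=0$.

If $\beta_j\le1$, then $e^{-\beta_j}\le k_jq_j(v)\le e^{\beta_j}$, so $|k_jq_j(v)-1|\le2\beta_j$. By Pinsker's inequality, the law of any prefix of such stages is within distance $(2\sum\beta_j^2)^{1/2}$ of its law under $U$.

Hence there is a first index $J$ with
$$b^2:=\sum_{j\le J}\beta_j^2\ge10^{-5}\varepsilon^2,$$
and the law of the first $J-1$ choices is within distance $1/100$ of uniform.

For $k=k_j\ge2$ and $0\le r\le k$, we have
$$q_j(\{0,\dots,r-1\})-\frac rk\ \ge\ \frac{\min(\beta_j,1)}{2e}\cdot\frac{r(k-r)}{k(k-1)}. \tag{6}$$
To see this for $\beta_j\le1$, note that consecutive values of $q_j$ differ by at least $\beta_j/(ek(k-1))$. The left side of (6) is $r(k-r)/k$ times the difference between the averages of $q_j$ on its first $r$ and last $k-r$ arguments. The midpoints of these two ranges are $k/2$ apart, which gives (6). For $\beta_j>1$, use that the left side increases with $\beta_j$.

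Let $H$ be the set of the first $\lfloor m/2\rfloor$ items of $\pi$. Apply (6) with $r=|H\cap R_j|$. The quantity $r(k-r)/(k(k-1))$ lies in $[0,1/2]$ and has mean at least $1/4$ under $U$. Hence, for $j\le J$,
$$\mathbb E_Q\langle\mathbb 1_H/\sqrt m,X_j\rangle=Q(\sigma(j)\in H)-\mathbb E_Q\frac{|H\cap R_j|}{k_j}\ge\frac{\min(\beta_j,1)}{30}. \tag{7}$$

If $\beta_J>1$, then $Q(\sigma(J)\in H)\ge|H|/m+1/30-1/100$. In this case the position test rejects with probability at least $0.99$. From now on assume $\beta_J\le1$, so that $b^2\le2$.

### D.3 The noise

We show that (5) holds under $Q$ up to a constant, for the first $J$ stages:
$$\mathbb E_Q\Big(\sum_{j\le J}\langle g_j,X_j\rangle\Big)^2\le C\sum_{j\le J}|g_j|^2. \tag{8}$$

For every item $a$ and every $j\le J$,
$$Q(a\in R_j)\le\prod_{l<j}\Big(1-\frac{1-\beta_l}{k_l}\Big)=\frac{k_j}m\prod_{l<j}\Big(1+\frac{\beta_l}{k_l-1}\Big)\le\frac{Ck_j}m .$$
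The last step uses Cauchy–Schwarz. It follows that $Q(\sigma(j)=a)\le C/m$.

Decompose the sum in (8) into a $Q$-martingale and its drift. The martingale has variance at most $m\sum_j\mathbb E_Q\,g_j(\sigma(j))^2\le C\sum_j|g_j|^2$. The drift at stage $j$ is bounded in absolute value by
$$\frac{2\beta_j\sqrt m}{k_j}\sum_{a\in R_j}|g_j(a)|,$$
which has $L^2(Q)$ norm at most $C\beta_j|g_j|$. The triangle inequality, Cauchy–Schwarz and $b^2\le2$ give (8).

We also use the following calculation. Let $S,S'$ be independent sums, each of $n$ independent copies of a vector in $\mathbb R^N$ with mean $\mu$ and covariance at most $CI$. Then $\langle S,S'\rangle$ has mean $n^2|\mu|^2$ and variance at most $C(n^3|\mu|^2+n^2N)$. So, for a large constant $C'$,
$$n|\mu|^2\ge C'\sqrt N\quad\Longrightarrow\quad\Pr\big(\langle S,S'\rangle\ge n^2|\mu|^2/2\big)\ge0.95. \tag{9}$$

### D.4 The power

**Algorithm 3.** Apply (9) to the vector $(X_1,\dots,X_J)$, with $N\le m^2$. By (7), $|\mu|\ge b/30$. The test therefore rejects with probability at least $0.95$ once $n\ge Cm/\varepsilon^2$. This proves Theorem 6.3(1).

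**Algorithm 2.** Let $y\ge0$ be supported on $[J]$, with $|y|\le1$. By (7) and (8),
$$|\mathbb E_QY_y|\ge\frac1{30}\sum_{j\le J}y_j\beta_j,\qquad\mathbb E_QY_yY_y^\top\preceq CI.$$

First suppose that the $s$ largest of $\beta_1,\dots,\beta_J$ contribute less than half of $b^2$. All the other entries are at most $b/\sqrt s$, so $\sum_{j\le J}\beta_j\ge b\sqrt s/2$. For $y=u_J$ this gives $|\mathbb E_QY_y|^2\ge c\varepsilon^2s/m$. By (9), Line 3 rejects with probability at least $0.95$ once $n\ge Cm^{3/2}/(s\varepsilon^2)$.

Otherwise, normalize the vector of these largest entries and round it down to an element $y\in\mathcal Y$. The rounding error has norm at most $\sqrt s/m$. So $\mu=\mathbb E_QY_y$ satisfies $|\mu|\ge b/60$. Furthermore,
$$\mathbb E_Q\Big[\sum_i\xi_i^2+n|S_y|^2\Big]\le Cn\,\mathbb E_Q|S_y|^2\le C(n^2m+n^3|\mu|^2).$$
By (9) and Markov's inequality, with probability at least $0.9$,
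$$W_y\ge\Big(\frac12\sqrt{\frac\Gamma m}-\frac{C\Gamma}m\Big)n|\mu|^2-C\Gamma .$$
Since $\Gamma=o(m)$, this is at least $\Gamma$ once $n\ge C\sqrt{m\Gamma}/\varepsilon^2$.

Both $m^{3/2}/s$ and $\sqrt{m\Gamma}$ are $O(m^{5/6}(\log m)^{1/3})$. This proves Theorem 6.1. ∎

**Proof of Remark 1.** If $\pi$ is known, use the vector with coordinates
$$\mathbb 1\{V_j^\pi<\lfloor k_j/2\rfloor\}-\lfloor k_j/2\rfloor/k_j .$$
These coordinates are bounded and independent under both hypotheses. The mean is zero under $U$, and by (6) it has norm at least $c\varepsilon$ under $Q$. Rejecting when $\langle S,S'\rangle>10n\sqrt m$ and applying (9) gives the bound $O(\sqrt m/\varepsilon^2)$. ∎

## E Proofs of Theorems 6.2 and 6.3(2)

### E.1 The prior

Let $1\le s\le m/4$ be an integer. Among the first $m/2$ stages, fix $s$ disjoint blocks of length $\lfloor m/(2s)\rfloor$. Choose one active stage uniformly and independently from each block, and choose $\pi$ uniformly.

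Put $\beta=C_0\varepsilon/\sqrt s$. Set $\phi_j=e^{-\beta/(k_j-1)}$ at the active stages and $\phi_j=1$ elsewhere. At an active stage $\|h_j\|_\infty\le2\beta$, and by (6) the mean square of $h_j$ is at least $c\beta^2$. By Proposition 4.1(3), all these models are $\varepsilon$-far from $U$, if $C_0$ is large and $\varepsilon_0$ is then chosen small.

Take two independent draws from this prior. Let $\mathcal J$ be the set of stages active in both, and put $\tau=|\mathcal J|$. Then $\tau$ is binomial with mean at most $\bar\tau:=4s^2/m$. Only stages in $\mathcal J$ contribute to the product in Proposition 4.1(1).

For each $j$ in the blocks, compute $\rho_j$ as if $j$ were active in both models, and set
$$\kappa_j=\sqrt m\,\beta^{-2}\big(\mathbb E_U\rho_j(R_j)^2\big)^{1/2}.$$
This variable depends only on $(\pi,\pi')$, so it is independent of $\mathcal J$.

For a fixed set $R$, the variable $\rho_j(R)$ is distributed as $k_j^{-1}\sum_vh_j(v)h_j(\eta(v))$, where $\eta$ is a uniform permutation. It is centered, and a transposition in $\eta$ changes it by at most $16\beta^2/k_j$. By Azuma's inequality, its $L^t$ norm is at most $C\beta^2\sqrt{t/m}$. Jensen's inequality then gives $\|\kappa_j\|_t\le C\sqrt t$ for $t\ge2$, and hence for all $t\ge1$.

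By Proposition 4.1(2) and Cauchy–Schwarz, $|\mathbb E_{\nu_j}\rho_j|\le C\beta^2\kappa_j/\sqrt m$ for $j\in\mathcal J$. Since $\sum_{j\in\mathcal J}|\mathbb E_{\nu_j}\rho_j|\le1/4$, the quantity $|G-1|$ is at most twice that sum. Minkowski's inequality yields
$$\big(\mathbb E[\,|G-1|^t\mid\tau]\big)^{1/t}\le\frac{C\varepsilon^2}{s\sqrt m}\,\tau\sqrt t\qquad(t\ge1). \tag{10}$$

### E.2 Proof of Theorem 6.2

Take $s=\lceil m^{2/3}(\log m)^{-1/3}\rceil$ and $n\le c_3m^{5/6}(\log m)^{1/3}/\varepsilon^2$. Put $\gamma=n\varepsilon^2/(s\sqrt m)$. Expanding the exponential in $G^n\le e^{n|G-1|}$ and using (10),
$$\mathbb E[G^n\mid\tau]\le\exp\big(C(\gamma\tau+\gamma^2\tau^2)\big).$$
Our choices give
$$\gamma=o(1),\qquad\gamma\bar\tau\le Cc_3,\qquad\gamma^2s\le c_3^2\log m,\qquad\bar\tau\to\infty.$$

For small $c_3$, the values $\tau<e^3\bar\tau$ contribute at most $1.05$ to $\mathbb E\,G^n$.

For $e^3\bar\tau\le t\le s$, we claim that
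$$C(\gamma+\gamma^2t)\le\tfrac12\log\big(t/(e\bar\tau)\big).$$
The left side is linear in $t$ and the right side is concave, so it suffices to check the endpoints. At $t=e^3\bar\tau$, the left side is $o(1)$ and the right side is $1$. At $t=s$, the left side is at most $o(1)+Cc_3^2\log m$ and the right side is $(1/6+o(1))\log m$. The claim follows for small $c_3$.

Since $\Pr(\tau=t)\le(e\bar\tau/t)^t$, these values contribute at most $\sum_{t\ge e^3\bar\tau}e^{-t}=o(1)$. Thus $\mathbb E\,G^n\le1.1$, and (1) proves the theorem. ∎

### E.3 Proof of Theorem 6.3(2)

Take $s=\lceil\sqrt m\rceil$. Now $\tau$ is binomial with bounded mean, so $\|\tau\|_t\le Ct$. By (10),
$$\|G-1\|_t\le C\varepsilon^2t^{3/2}/m .$$

The likelihood ratio of the mixture has the orthogonal decomposition
$$\sum_{I\subseteq[n]}\mathbb E_{\rm prior}\prod_{i\in I}\Big(\frac{Q(\sigma_i)}{U(\sigma_i)}-1\Big).$$
The term indexed by $I$ has squared norm $\mathbb E(G-1)^{|I|}$. If $|I|>D$, that term is orthogonal to every statistic $F$ of degree at most $D$. By Cauchy–Schwarz,
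$$(\mathbb E_{\rm prior}\mathbb E_QF-\mathbb E_UF)^2\le\mathrm{Var}_UF\sum_{t=1}^D\binom nt\mathbb E(G-1)^t\le\mathrm{Var}_UF\sum_{t=1}^D\Big(\frac{Cn\varepsilon^2\sqrt t}m\Big)^t .$$
For $n\le cm/(\varepsilon^2\sqrt D)$ with $c$ small, the last sum is at most $1/100$. ∎
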